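# A Short Proof Of The Optimality Condition For All-To-All Broadcast In k-ary n-dimensional Tori

Claude

*Autonomous unpublished manuscript*

*Abstract*—Consider an all-port, full-duplex k-ary n-dimensional torus (k ≥ 2, with 2n links per node) in which every node broadcasts one indivisible datum. The broadcast is called optimal if each datum reaches each other node exactly once, along a shortest path and without waiting, and if all links carry the same load at each step. Jung and Sakho's theorem states that an optimal broadcast exists if and only if k is odd and n is a power of 2. This paper gives a short, self-contained proof. Necessity follows from the last step alone. Sufficiency follows from a two-colour rule that turns an optimal broadcast in any regular network of even degree into one in its cartesian square. The proof uses neither binomial coefficients nor group actions, and it gives an explicit routing.

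## I. INTRODUCTION

The processors of a distributed memory computer cooperate by sending messages through a network, and the torus is a common choice for this network. One of its heaviest tasks is all-to-all broadcast, also called gossiping or allgather, in which every node must learn the datum of every other node.

Ideally, such a broadcast has no redundant reception, no detour or delay, and no link busier than another at any step. Jung and Sakho [1] characterized the k-ary n-dimensional tori in which these requirements can be met together with indivisible data: k must be odd and n a power of 2, and this is enough.

The aim of this paper is a simpler proof of their theorem. It rests on two observations.

- At the last step, a node receives either 1 or $2^n$ data, and these must be shared equally among its 2n links.
- An odd ring has an optimal broadcast, and an optimal broadcast in dimension n yields one in dimension 2n.

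Section II reviews the related works and Section III states the model. Section IV proves the doubling lemma, and Section V deduces the characterization. Section VI concludes.

## II. RELATED WORKS

The earlier approaches closest to this paper fall into three groups.

The first counts nodes. After treating the 2-dimensional case in [2], Jung and Sakho [1] fix a routing strategy, classify the nodes by their distance and their repeated coordinates, and ask when the class sizes are divisible by 2n. The answer takes a counting proposition, five lemmas and a case analysis, largely concerning prime exponents in factorials and binomial coefficients. The theorem is theirs, as is the idea of testing divisibility by 2n. None of their lemmas is used here.

The second uses symmetry. Fragopoulou and Akl [3] and Bermond, Kodate and Pérennes [4] build broadcasts from a *rotation*, an automorphism that permutes the links of a node cyclically. Zhou [5] extends the method to other groups; see [6] for a summary. These works allow one datum per link and step, but their method also gives the sufficiency half of the theorem. One takes the rotation $(x_1,\dots,x_n)\mapsto(-x_n,x_1,\dots,x_{n-1})$ and proves that all its nonzero orbits have length 2n when k is odd and n is a power of 2. One then chooses a node and a link for each orbit, and transports these choices by the rotation. This is the simplest other proof that we know. The proof below does without the automorphism, the analysis of orbit lengths and the choice of representatives. Its one construction needs no symmetry of the network at all.

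The third splits the data. Zhao et al. [7] obtain balanced breadth-first broadcasts in all tori, and show that cartesian products preserve bandwidth optimality. Their product constructions are the closest precedent for Lemma 1 below, but they cut each datum into fragments, which the present model forbids.

In dimension 2, our rule reduces to the familiar partition of the plane into four rotated quadrants, for which no novelty is claimed. The contribution is to state that rule for an arbitrary regular network of even degree, so that it can be iterated.

## III. PROBLEM DESCRIPTION

### A. Definitions

*1) Network:* A network is a finite connected graph, with distance d. Every link can be used in both directions at once, and the two directions are counted separately. By the links of a node we mean its incoming links.

*2) Cartesian product:* The nodes of $G\times H$ are the pairs $(a,b)$, with a in G and b in H. Each link $a'\to a$ of G gives a link $(a',b)\to(a,b)$, and each link $b'\to b$ of H gives a link $(a,b')\to(a,b)$. Distances add:

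$$d((a,b),(u,v))=d(a,u)+d(b,v).$$

*3) k-ary n-dimensional torus:* For $k\ge2$ and $n\ge1$, the torus $T(k,n)$ is the product of n rings of k nodes. In particular,

$$T(k,2n)=T(k,n)\times T(k,n).$$

As in [1], each node has 2n links. For k = 2, this means that the two nodes of a ring are joined twice.

*4) All-to-all broadcast:* Each node is the source of one indivisible datum, and all data have the same size. At each step $t=1,2,\dots$, a node may send on each link any of the data that it held before the step. The load of a link at a step is the number of data that cross it. At the end, every node must hold all the data.

*5) Optimal all-to-all broadcast:* A broadcast is optimal if:

a) each node receives the datum of every other node exactly once, and receives nothing else;

b) the datum of u reaches node a at step $d(a,u)$, that is, along a shortest path and without waiting;

c) at each step, all links have the same load.

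These are the criteria of [1, Sections III and V], where the data handled at step t are those at distance t. Remark 3 shows that the absence of waiting cannot be dropped from the theorem. An optimal broadcast minimizes both the number of steps, which equals the diameter, and the sum over the steps of the largest load.

### B. Properties of optimal broadcasts

Condition b) fixes the time of every reception, so only its link remains to be chosen. A *routing* assigns to each node a and each source $u\ne a$ a link of a that comes from a neighbour closer to u. It is *balanced* if there are numbers $L_1,L_2,\dots$ such that, at every node a, every link is assigned exactly $L_t$ sources at distance t from a.

**Proposition 1:** A network has an optimal broadcast if and only if it has a balanced routing.

Proof: In an optimal broadcast, assign to u the link on which a receives the datum of u. The sender held this datum before step $d(a,u)$, so it is closer to u. Condition c) makes the routing balanced.

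Conversely, given a balanced routing, deliver the datum of u to a on the assigned link at step $t=d(a,u)$. The sender is at distance $t-1$ from u, so it holds the datum by induction on t. Conditions a) and b) hold by construction, and all loads at step t equal $L_t$. ∎

## IV. MATHEMATICAL FOUNDATIONS

**Lemma 1:** Let G be a network in which every node has 2m links. If G has a balanced routing, then so does $G\times G$.

Proof: At each node of G, colour m links red and the other m blue. Consider a node $(a,b)$ and a source $(u,v)\ne(a,b)$. If $u\ne a$, let e be the link of a assigned to u. If $v\ne b$, let f be the link of b assigned to v. Regard e and f as links of $(a,b)$ in the first and second factor respectively, and apply the following rule.

> If only one of e and f is defined, use it. Otherwise use e if their colours agree, and f if they differ.

Since distances add, both e and f come from a neighbour closer to $(u,v)$. The rule therefore defines a routing.

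Fix a link e of $(a,b)$ in the first factor. The sources $(u,v)$ at distance t that use it are of two kinds.

- Those with $v=b$ and u assigned to e. There are $L_t$ of them.
- Those with u assigned to e and at some distance s from a, where $0<s<t$, and with v at distance $t-s$ from b and assigned to one of the m links of b having the colour of e. For each s, there are $L_s\cdot mL_{t-s}$ of them.

Their total is

$$L'_t=L_t+m\sum_{0<s<t}L_sL_{t-s}.\tag{1}$$

For a link f in the second factor, the count is the same with the factors exchanged, using the m links of a having the colour opposite to that of f. Thus every link of every node is assigned $L'_t$ sources at distance t. ∎

## V. CHARACTERIZATION OF THE OPTIMALITY

**Theorem:** Let $k\ge2$ and $n\ge1$. The torus $T(k,n)$ has an optimal all-to-all broadcast, in the sense of Definition 5, if and only if k is odd and n is a power of 2 (including $n=1$).

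Proof: By Proposition 1, it suffices to decide when a balanced routing exists.

*Necessity:* In a ring, a node has one farthest node if k is even and two if k is odd. Since distances add, a node of the torus has one farthest node if k is even and $2^n$ if k is odd. A balanced routing shares these sources equally among 2n links. As 2n does not divide 1, k is odd. Then 2n divides $2^n$, so n is a power of 2.

*Sufficiency:* In a ring of odd length k, a node has one source on each side at each distance $1,\dots,(k-1)/2$. Assigning each source to the link on its own side gives a balanced routing of $T(k,1)$. Lemma 1 then gives one in $T(k,2)$, $T(k,4)$, $T(k,8)$, and so on. ∎

The proof is complete. The following remarks illustrate the routing and clarify the model.

**Remark 1 (the explicit routing):** Let k be odd and n a power of 2, and colour each link by the sign of its direction. Write the position of the source relative to the receiver as $(x_1,\dots,x_n)$, with $|x_i|\le(k-1)/2$. Iterating Lemma 1 amounts to a knockout tournament among the coordinates, played on a complete binary tree:

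- a zero loses to a nonzero coordinate, and two zeros produce a zero;
- of two nonzero coordinates, the left one wins if their signs agree, and the right one wins otherwise.

If $x_i$ is the final winner, the datum arrives from the neighbour in dimension i on the side given by the sign of $x_i$. Finding the link takes $n-1$ matches. Fig. 1 shows the case k = 5, n = 2.

```
N4  N3  N2  E3  E4
N3  N2  N1  E2  E3
W2  W1   ■  E1  E2
W3  W2  S1  S2  S3
W4  W3  S2  S3  S4
```

Fig. 1. The link (North, East, South or West) and the step at which the central node of $T(5,2)$ receives the datum of each source.

For k = 3, formula (1) gives the load sequences (1), (1, 1) and (1, 3, 4, 2) in dimensions 1, 2 and 4. In the last case, the 8 links of a node deliver $8\cdot10=3^4-1$ data, as required.

**Remark 2 (the case k = 2):** If the double links are replaced by single ones, the torus becomes the hypercube. The necessity argument then requires n to divide 1. The only exception that this convention creates is the trivial network of two nodes and one link.

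**Remark 3 (waiting):** If data may wait, then $T(7,3)$ has a broadcast that satisfies a) and c), uses shortest paths, and ends in 9 steps, its diameter. We show this with the device of [4], which serves the short orbits of a rotation last.

Measure positions from the source, and use the same schedule for every source. The map $\rho(x_1,x_2,x_3)=(-x_3,x_1,x_2)$ preserves distances and permutes the six directions $\pm e_1,\pm e_2,\pm e_3$ cyclically. Since $\rho^3=-\mathrm{id}$, its nonzero orbits have length 6, except on the set of nonzero points fixed by $\rho^2$, namely

$$F=\{\pm(j,-j,j): j=1,2,3\}.$$

Every nonzero $x\notin F$ has a neighbour $y\notin F$ closer to 0. Indeed, if one closer neighbour is in F, the coordinates of x have absolute values $j+1,j,j$ in some order, and lowering one of the values j gives such a y.

Choose one such pair $(x,y)$ for each orbit of length 6. At step $d(0,x)$, let $\rho^ix$ receive from $\rho^iy$, for $i=0,\dots,5$. Each orbit uses each direction once.

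At step 9, also serve $\pm(1,-1,1)$, $\pm(2,-2,2)$ and $\pm(3,-3,3)$ by moves in the directions $\pm e_1$, $\mp e_2$ and $\pm e_3$ respectively. The senders lie outside F and within distance 8, so they already hold the datum. Again each direction is used once. Summing over all sources, the links have equal loads at every step.

## VI. CONCLUSION

This paper reproved the characterization of Jung and Sakho: with indivisible data and no waiting, a k-ary n-dimensional torus has an optimal all-to-all broadcast exactly when k is odd and n is a power of 2. The farthest nodes exclude every other torus, whatever the routing. A two-colour rule, applied repeatedly to the odd ring, supplies the broadcast in all the remaining cases.

The rule applies to every regular network of even degree that has an optimal broadcast. A natural next question is whether an equally simple rule minimizes the largest load of each step in the tori where exact balance is impossible.
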